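# OPTIMAL ACCELERATION FOR A MONOTONE INCLUSION PROBLEM WITH ALMOST FEJÉR MONOTONE ITERATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a solvable inclusion $0\in(\mathcal A+\mathcal B)x$ in a real Hilbert space, where $\mathcal A$ is monotone and Lipschitz continuous and $\mathcal B$ is maximal monotone. For every $\varepsilon\in(0,1]$ we construct a forward-backward-forward method whose iterates satisfy $\|x_m-p\|\le(1+\varepsilon)\|x_n-p\|$ for all $m\ge n$ and all solutions $p$. Its last residual nevertheless has the optimal order $O(1/n)$, with a constant proportional to $1/\varepsilon$, and the iterates converge strongly. If the Lipschitz constant is unknown, the step size is halved finitely many times and the rate is counted from the last halving. The acceleration comes from projecting a chain of auxiliary points onto a convex cone that does not depend on the problem. Iteration $n$ stores $O(n)$ vectors and uses one such projection and at most two resolvents. For nonexpansive mappings, a continuous chain gives a time-invariant iteration with the same three properties.

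*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J25, 65K15.

*Key words and phrases.* Monotone inclusion; acceleration; Fejér monotonicity; strong convergence; Hilbert space.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space. We study the monotone inclusion problem

$$\text{find } x^*\in\mathcal H\quad\text{such that}\quad 0\in(\mathcal A+\mathcal B)x^*,\tag{1.1}$$

where $\mathcal A\colon\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz continuous and $\mathcal B\colon\mathcal H\to2^{\mathcal H}$ is maximal monotone. Its solution set is denoted by $\Omega$. Variational inequalities, saddle point problems, regularized least squares and split feasibility problems can be written in this form. The accuracy of a point $y$ is measured by the norm of a *residual* $g\in(\mathcal A+\mathcal B)y$.

### 1.1. Fejér monotone methods

The standard method for (1.1) is the forward-backward-forward method of Tseng [21]:

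$$y_n=(I+\lambda\mathcal B)^{-1}(x_n-\lambda\mathcal Ax_n),\qquad x_{n+1}=y_n-\lambda(\mathcal Ay_n-\mathcal Ax_n).\tag{1.2}$$

For $\lambda L<1$ it is Fejér monotone: the distance from $x_n$ to each solution never increases. However, even when $\mathcal A=0$, its worst-case residual is of order $n^{-1/2}$ and its convergence may be only weak [7].

### 1.2. Methods with inertial or anchoring steps

Inertial extrapolation [12] is often used to speed up such methods, at the cost of Fejér monotonicity. Mu and Peng [15] recovered monotonicity of the even iterates by extrapolating at every other step; see also [9]. Okeke and Bello [16] combined alternated inertia with a projection and contraction step, a self-adaptive step size and a vanishing pull towards the origin. Their goals were speed, strong convergence, iterates that do not swing about the solutions, and independence of $L$. Their theorem gives strong convergence without a rate. Alternated inertia by itself does not improve the order $n^{-1/2}$, and the pull towards the origin destroys monotonicity (Examples 6.1 and 6.2).

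A provable gain in speed comes from the anchoring technique of Halpern [8]. It gives residuals of order $1/n$ for nonexpansive mappings [19, 11], for monotone equations [22] and for (1.1) [10, 2]; see [3] for a recent unified treatment. This order is optimal for deterministic methods in sufficiently high dimension [17, 22]. A parameter-free method with a logarithmic loss is given in [4].

Anchored methods compare $\|x_n-p\|$ only with the initial distance. They can come arbitrarily close to a solution and then leave it (Example 6.3). If Halpern's method is restarted, the restart points form a Fejér monotone sequence, but this says nothing about the iterates between restarts. This leads to the following question.

*Can a method attain the optimal order $1/n$ if, at every iteration, it keeps all but an arbitrarily small fraction of the progress it has made towards every solution?*

We show that it can. For any $\varepsilon\in(0,1]$ and any step size $\lambda\le1/(7L)$, our method generates iterates $x_n$, forward-backward points $y_n$ and residuals $g_n\in(\mathcal A+\mathcal B)y_n$ such that, if $\Omega\neq\emptyset$,

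$$\|x_m-p\|\le(1+\varepsilon)\|x_n-p\|\quad(m\ge n,\ p\in\Omega),\qquad \|g_n\|\le\frac{C\operatorname{dist}(x_1,\Omega)}{\varepsilon\lambda n}.$$

Here $C$ is an absolute constant. The iterates converge strongly, and a step size that is too large is corrected automatically. We know of no earlier method of optimal order that satisfies the first inequality at all iterations, even with a large constant in place of $1+\varepsilon$. The price is a memory of $O(n)$ vectors and one auxiliary projection per iteration.

The mechanism differs from anchoring. The iterate drags a chain of total mass $\varepsilon$. A light chain cannot push the iterate far from any solution. On the other hand, a step of length $v$ must either lengthen the chain or reduce the squared speed of the system by a multiple of $v^3$ (Lemma 4.2). This cubic dissipation produces the order $1/n$.

The same mechanism accelerates fixed point iterations without any time-dependent parameter (Theorem 5.2). For comparison, stationary linear methods of finite memory for monotone equations cannot beat the order $n^{-1/2}$ [5].

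## 2. Preliminaries

An operator $\mathcal B$ is monotone if $\langle u-v,x-y\rangle\ge0$ whenever $u\in\mathcal Bx$ and $v\in\mathcal By$. It is maximal monotone if it has no proper monotone extension. In that case the resolvent $(I+\lambda\mathcal B)^{-1}$ is single-valued and defined on $\mathcal H$ for every $\lambda>0$. We write $P_K$ for the metric projection onto a nonempty closed convex set $K$.

**Lemma 2.1** ([1]). *The mapping $P_K$ is firmly nonexpansive, and $\langle z-P_Kz,\zeta-P_Kz\rangle\le0$ for all $\zeta\in K$. If $K$ is a cone, then $\langle z-P_Kz,\zeta\rangle\le0$ for all $\zeta\in K$, with equality for $\zeta=P_Kz$.*

**Lemma 2.2** ([1]). *For $\mathcal A$ and $\mathcal B$ as in (1.1), the sum $\mathcal A+\mathcal B$ is maximal monotone. In particular, its graph is closed and $\Omega$ is closed and convex.*

Fix $\varepsilon\in(0,1]$. For an integer $M\ge1$, let $\mathcal Z_M=\mathcal H^{M+1}\times\mathbb R$ be the Hilbert space of elements $z=(a_0,\dots,a_M;\ell)$ with

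$$\|z\|^2=\|a_0\|^2+\frac{\varepsilon}{M}\sum_{i=1}^M\|a_i\|^2+\ell^2 .$$

We call $a_0,\dots,a_M$ the *nodes* of $z$, $a_0$ its *head*, and $\ell$ its *length*. The set of *chains*

$$K_M=\{z\in\mathcal Z_M:\ \|a_{i-1}-a_i\|\le\ell/M\ \text{ for } i=1,\dots,M\}$$

is a closed convex cone. It is invariant under adding the same vector to all nodes. The *subdivision* $S\colon\mathcal Z_M\to\mathcal Z_{2M}$ is the linear map that inserts the midpoint between any two consecutive nodes and leaves $\ell$ unchanged.

**Lemma 2.3.**

(i) *$S(K_M)\subset K_{2M}$, and $\|Sz\|^2\le\big(1+\frac{\varepsilon}{4M}\big)\|z\|^2$ for all $z\in\mathcal Z_M$.*

(ii) *If all nodes of $z$ lie in a closed convex set $E\subset\mathcal H$, then so do all nodes of $P_{K_M}z$.*

*Proof.* (i) The inclusion is clear. By convexity,

$$\frac{\varepsilon}{2M}\sum_{i=1}^M\Big(\|a_i\|^2+\Big\|\frac{a_{i-1}+a_i}2\Big\|^2\Big)\le\frac{\varepsilon}{M}\sum_{i=1}^M\|a_i\|^2+\frac{\varepsilon}{4M}\|a_0\|^2 .$$

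(ii) Apply $P_E$ to each node of $P_{K_M}z$. The result belongs to $K_M$ and is no farther from $z$. By uniqueness it equals $P_{K_M}z$. □

## 3. Main result

We now state the assumptions and the method.

**Assumptions 3.1.**

(a) *$\mathcal B$ is maximal monotone, and $\mathcal A$ is monotone and $L$-Lipschitz continuous for some possibly unknown $L>0$.*

(b) *$\Omega\ne\emptyset$.*

Let $M_n$ be the largest power of two not exceeding $n$. The state at iteration $n$ is a chain $z_n\in K_{M_n}$. Its head is the iterate $x_n$, and its length is denoted by $\ell_n$.

**Algorithm 3.2.**

*Initialization:* Choose $\varepsilon\in(0,1]$, $\lambda_1>0$ and $x_1\in\mathcal H$. Put $z_1=(x_1,x_1;0)$, $r_0=0$ and $n=1$.

*Step 1.* For the trial point $q=x_n-r_{n-1}$, compute

$$y=(I+\lambda_n\mathcal B)^{-1}(x_n-\lambda_n\mathcal Aq),\qquad e=\lambda_n(\mathcal Ay-\mathcal Aq),\qquad r=x_n-y+e,\tag{3.1}$$

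and test whether

$$4\|e\|\le\min\{\|r\|,\ \|r-r_{n-1}\|\}.\tag{3.2}$$

If the test fails, make a second trial with $q=x_n$.

- If a trial passes, put $(y_n,e_n,r_n)=(y,e,r)$, $g_n=r_n/\lambda_n$ and $\lambda_{n+1}=\lambda_n$. The iteration is called *regular*.
- If both trials fail, put $r_n=0$ and $\lambda_{n+1}=\lambda_n/2$. The iteration is called *null*.

*Step 2.* Obtain $\hat z_n$ from $z_n$ by replacing its head with $\hat x_n=x_n-r_n$. Compute

$$z_n^+=P_{K_{M_n}}\hat z_n .$$

*Step 3.* Put $z_{n+1}=Sz_n^+$ if $n+1$ is a power of two, and $z_{n+1}=z_n^+$ otherwise. Increase $n$ by one and return to Step 1.

**Remark 3.3.** (a) With $q=x_n$, the point $\hat x_n$ is Tseng's update (1.2). The extrapolated trial point is in the spirit of Popov [18] and Malitsky [13]. The test (3.2) strengthens a relative error criterion of the type introduced by Solodov and Svaiter [20]. Step 2 resembles Moreau's catching-up scheme [14].

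(b) Step 2 involves neither $\mathcal A$ nor $\mathcal B$. By Lemma 2.3(ii), it is a finite-dimensional second-order cone program in the span of the nodes of $\hat z_n$. We assume that it is solved exactly.

(c) An iteration uses at most two resolvents and four values of $\mathcal A$. The operators are never evaluated at the auxiliary nodes.

## 4. Convergence analysis

Assumptions 3.1 hold throughout this section. Every trial (3.1) satisfies

$$r\in\lambda_n(\mathcal A+\mathcal B)y,\qquad y+r=x_n+e.\tag{4.1}$$

Let $(y,e,r)$ and $(y',e',r')$ be trials with the same step size, made from the iterates $x$ and $x'$. Since $\langle r-r',y-y'\rangle\ge0$, we have

$$\|r-r'\|\le\|(y+r)-(y'+r')\|\le\|x-x'\|+\|e\|+\|e'\|.\tag{4.2}$$

**Lemma 4.1.** (i) *If $\lambda_nL\le1/7$, then iteration $n$ is regular. Hence there are at most $N_0=\max\{0,\lceil\log_2(7\lambda_1L)\rceil\}$ null iterations, and $\lambda_n\ge\lambda_*:=\min\{\lambda_1,1/(14L)\}$ for all $n$.*

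(ii) *For all $n$ and all $p\in\Omega$,*

$$\|\hat x_n-p\|^2\le\|x_n-p\|^2-\tfrac12\|r_n\|^2 .$$

*Proof.* (i) Let $(y,e,r)$ be the first trial and $(y',e',r')$ the second. In the first trial, $y-q=e-(r-r_{n-1})$. Since $7\|e\|\le\|y-q\|$, we get $6\|e\|\le\|r-r_{n-1}\|$. In the same way, $6\|e'\|\le\|r'\|$.

If both trials fail, we must therefore have $\|r\|<4\|e\|$ and $\|r'-r_{n-1}\|<4\|e'\|$. By (4.2),

$$6(\|e\|+\|e'\|)\le\|r'-r_{n-1}\|+\|r\|+2\|r-r'\|<6(\|e\|+\|e'\|),$$

which is impossible. The remaining assertions follow from the halving rule.

(ii) This is trivial for a null iteration. For a regular one, $\hat x_n=y_n-e_n$ and $\langle r_n,y_n-p\rangle\ge0$ by (4.1). Using (3.2), we obtain

$$\|x_n-p\|^2=\|\hat x_n-p\|^2+\|r_n\|^2+2\langle r_n,y_n-p-e_n\rangle\ge\|\hat x_n-p\|^2+\tfrac12\|r_n\|^2.\qquad\square$$

The next lemma is the source of the acceleration. It concerns a single projection and does not involve the operators.

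**Lemma 4.2.** *Let $z=(a_0,\dots,a_M;\ell)\in K_M$ and $r\in\mathcal H$. Obtain $\hat z$ from $z$ by replacing $a_0$ with $a_0-r$, and let $z^+=(a_0^+,\dots,a_M^+;\ell^+)=P_{K_M}\hat z$. Put $h=1/M$ and*

$$w_i=a_i^+-a_i,\qquad v=\|w_0\|,\qquad\delta=\ell^+-\ell,\qquad Q=\langle\hat z-z^+,z^+-z\rangle .$$

*Then the following assertions hold.*

(i) *$\delta\ge0$, $Q\ge0$, and $v\le\|z^+-z\|\le\|r\|\le2v$.*

(ii) *If $\varphi\colon[0,1]\to\mathbb R$ is Lipschitz continuous and $\varphi(0)=0$, then*

$$\Big\|h\sum_{i=1}^M\varphi(ih)w_i\Big\|\le\operatorname{Lip}(\varphi)\,\frac{\delta}{\varepsilon}.$$

(iii) *If $\Lambda>0$ and $\Lambda\ge\ell^+$, then*

$$v\le\max\Big\{\frac{10\delta}{\varepsilon},\ \frac{400\Lambda}{M},\ \Big(\frac{320\Lambda Q}{\varepsilon}\Big)^{1/3}\Big\}.$$

*Proof.* For $0\le i\le M+1$, put

$$F_i=h\sum_{j=i}^Mw_j,\qquad\sigma_i=\|F_i\|,$$

so that $F_{M+1}=0$. Let $u_i=F_i/\sigma_i$ whenever $\sigma_i>0$. For $1\le i\le M$, put $d_i=a_{i-1}-a_i$ and $d_i^+=a_{i-1}^+-a_i^+$.

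*Step 1: optimality conditions.* For $\zeta=(b_0,\dots,b_M;\tau)$, summation by parts gives

$$\langle\hat z-z^+,\zeta\rangle=-\langle r+w_0+\varepsilon F_1,b_0\rangle+\varepsilon\sum_{i=1}^M\langle F_i,b_{i-1}-b_i\rangle-\delta\tau .\tag{4.3}$$

By Lemma 2.1, this is nonpositive on $K_M$ and vanishes at $z^+$. In $K_M$, the head $b_0$ is arbitrary and the differences $b_{i-1}-b_i$ range independently over the ball of radius $h\tau$. Hence

$$r+w_0+\varepsilon F_1=0,\qquad\varepsilon h\sum_{i=1}^M\sigma_i\le\delta,\qquad\varepsilon\sum_{i=1}^M\langle F_i,d_i^+\rangle=\delta\ell^+.\tag{4.4}$$

If $\ell^+>0$, then (4.4) and $\|d_i^+\|\le h\ell^+$ imply

$$\delta=\varepsilon h\sum_{i=1}^M\sigma_i,\qquad d_i^+=h\ell^+u_i\quad\text{whenever }1\le i\le M\text{ and }\sigma_i>0.\tag{4.5}$$

If $\ell^+=0$, then $\delta\le0$. In this case (4.4) forces $\delta=\sigma_1=\dots=\sigma_M=0$, and (4.5) holds again.

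Assertion (ii) follows from (4.5) and the identity

$$h\sum_{i=1}^M\varphi(ih)w_i=\sum_{i=1}^M\big(\varphi(ih)-\varphi((i-1)h)\big)F_i .$$

For $1\le i\le M$ with $\sigma_i>0$, put $c_i=h\ell u_i-d_i$ and $\beta_i=\langle u_i,c_i\rangle$. Since $\|d_i\|\le h\ell$, we have

$$w_{i-1}-w_i=d_i^+-d_i=h\delta u_i+c_i,\qquad0\le\beta_i\le2h\ell,\qquad\|c_i\|^2\le2h\ell\beta_i.\tag{4.6}$$

Taking $\zeta=z$ in (4.3) gives

$$Q=-\langle\hat z-z^+,z\rangle=\varepsilon\sum_{i\ge1,\ \sigma_i>0}\sigma_i\beta_i\ge0.\tag{4.7}$$

*Step 2: the sequence $(\sigma_i)$ is convex.* Put $t_i=(\sigma_i-\sigma_{i+1})/h$ for $0\le i\le M$. For $1\le i\le M$,

$$F_{i-1}-2F_i+F_{i+1}=h(w_{i-1}-w_i).$$

If $\sigma_i>0$, take the inner product with $u_i$, and use (4.6) and $\langle u_i,F_{i+1}\rangle\le\sigma_{i+1}$. This gives

$$h(t_{i-1}-t_i)=\sigma_{i-1}-2\sigma_i+\sigma_{i+1}\ge h\beta_i+\sigma_{i-1}-\langle u_i,F_{i-1}\rangle\ge0.\tag{4.8}$$

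If $\sigma_i=0$, then $t_{i-1}\ge t_i$ is obvious. Consequently,

$$v\ge t_0\ge t_1\ge\dots\ge t_M=\|w_M\|\ge0.\tag{4.9}$$

Thus $(\sigma_i)$ is nonincreasing and $\sigma_1=h(t_1+\dots+t_M)\le v$. By (4.4), $\|r\|\le2v$. Since $z\in K_M$, we also have $v\le\|z^+-z\|\le\|\hat z-z\|=\|r\|$. This proves (i).

*Step 3: the decrease of $\|w_i\|$ along the chain.* To prove (iii), we may assume that

$$v>10\delta/\varepsilon\qquad\text{and}\qquad v>400\Lambda h.\tag{4.10}$$

Then $\sigma_0>0$, since otherwise all $F_i$ would vanish and $v$ would be zero. Let $k\le M$ be the largest index with $\sigma_k>0$. For $1\le i\le k$, inequality (4.8) reads

$$\beta_i+\frac{\sigma_{i-1}}{2h}\|u_{i-1}-u_i\|^2\le t_{i-1}-t_i.\tag{4.11}$$

For these indices,

$$w_{i-1}=t_{i-1}u_i+\frac{\sigma_{i-1}}h(u_{i-1}-u_i),$$

and in particular $\langle w_{i-1},u_i\rangle\le t_{i-1}\le v$. By (4.6), (4.11) and $\ell\le\Lambda$,

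$$\begin{aligned}\tfrac12\big(\|w_{i-1}\|^2-\|w_i\|^2\big)&\le\langle w_{i-1},h\delta u_i+c_i\rangle\\&\le h\delta v+t_{i-1}\beta_i+2\sqrt{\Lambda\sigma_{i-1}\beta_i(t_{i-1}-t_i)}.\end{aligned}\tag{4.12}$$

Put $G=\sum_{i=1}^k\sigma_{i-1}\beta_i$. We have $\sigma_{i-1}\le\sigma_i+hv$ by (4.9), and $\sum_{i=1}^k\beta_i\le v$ by (4.11). Hence (4.7) yields

$$G\le Q/\varepsilon+hv^2.\tag{4.13}$$

We now sum (4.12) over $1\le i\le k$. By the Cauchy–Schwarz inequality, the last terms add up to at most $2\sqrt{\Lambda vG}$.

To bound the middle terms, fix $\theta>0$. Those with $\sigma_{i-1}>\theta$ add up to at most $vG/\theta$. The others satisfy $t_{i-1}\beta_i\le2\Lambda(\sigma_{i-1}-\sigma_i)$, so by telescoping they add up to at most $2\Lambda\theta$. Taking the infimum over $\theta$ gives

$$\sum_{i=1}^kt_{i-1}\beta_i\le2\sqrt{2\Lambda vG}.$$

Since $4+4\sqrt2<10$, we arrive at

$$v^2\le\|w_k\|^2+2\delta v+10\sqrt{\Lambda vG}.\tag{4.14}$$

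*Step 4: the last moving node.* If $k<M$, then $w_{k+1}=0$, and so

$$\|w_k\|=\|d_{k+1}^+-d_{k+1}\|\le2\Lambda h.$$

If $k=M$, then (4.9) gives $\sigma_i\ge(M+1-i)h\|w_M\|$, and (4.5) yields $\|w_k\|\le2\delta/\varepsilon$.

In both cases, (4.10) implies $\|w_k\|\le v/5$. It also implies $2\delta v\le v^2/5$. Therefore (4.14) gives $\frac34v^2\le10\sqrt{\Lambda vG}$, that is, $\Lambda G\ge9v^3/1600$. By (4.13) and (4.10),

$$\frac{\Lambda Q}{\varepsilon}\ge\frac{9v^3}{1600}-\frac{v^3}{400}=\frac{v^3}{320}.\qquad\square$$

Let $v_n$, $\delta_n$ and $Q_n$ be the quantities of Lemma 4.2 at iteration $n$. Thus $v_n=\|x_{n+1}-x_n\|$ and $\delta_n=\ell_{n+1}-\ell_n$. For a regular iteration, define $\rho_n\ge0$ by

$$\rho_n^2=\|z_n^+-z_n\|^2+4\|e_n\|^2 .$$

By Lemma 4.2(i) and (3.2),

$$\tfrac12\|r_n\|\le v_n\le\rho_n\le\tfrac{\sqrt5}2\|r_n\|\le\sqrt5\,v_n.\tag{4.15}$$

As in last-iterate analyses of the extragradient method [6], we compare consecutive residuals. The essential point is to retain the term $Q_n$.

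**Lemma 4.3.** *Suppose that iterations $n-1$ and $n$ are regular. Then $\|r_n\|\le3\|r_{n-1}\|$ and $\rho_n\le7\rho_{n-1}$. If also $M_{n-1}=M_n$, then*

$$\rho_n^2+2Q_n\le\rho_{n-1}^2.\tag{4.16}$$

*Proof.* We have $\lambda_n=\lambda_{n-1}$. By (4.2), (3.2) and $v_{n-1}\le\|r_{n-1}\|$,

$$\|r_n\|\le\tfrac94\|r_{n-1}\|+\tfrac14\|r_n\|.$$

Together with (4.15), this proves the first two inequalities.

Now let $M_{n-1}=M_n$, so that $z_n=z_{n-1}^+$. Put $\Delta=r_n-r_{n-1}$. The vectors $z_n-z_{n-1}$ and $\hat z_n-\hat z_{n-1}$ differ only in their heads. Recall that $\hat x_j=y_j-e_j$, that $\langle\Delta,y_n-y_{n-1}\rangle\ge0$, and that $4\|e_n\|\le\|\Delta\|$. Hence

$$\begin{aligned}\|z_n-z_{n-1}\|^2-\|\hat z_n-\hat z_{n-1}\|^2&=\|\Delta\|^2+2\langle\Delta,\hat x_n-\hat x_{n-1}\rangle\\&\ge\tfrac12\|\Delta\|^2-2\|\Delta\|\|e_{n-1}\|\\&\ge\tfrac14\|\Delta\|^2-4\|e_{n-1}\|^2\\&\ge4\|e_n\|^2-4\|e_{n-1}\|^2.\end{aligned}$$

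On the other hand,

$$\hat z_n-\hat z_{n-1}=(z_n^+-z_n)+\big[(\hat z_n-z_n^+)-(\hat z_{n-1}-z_n)\big].$$

Lemma 2.1 gives $\langle\hat z_{n-1}-z_n,z_n^+-z_n\rangle\le0$. Expanding the square, we obtain

$$\|\hat z_n-\hat z_{n-1}\|^2\ge\|z_n^+-z_n\|^2+2Q_n .$$

The two estimates together give (4.16). □

**Theorem 4.4.** *Let Assumptions 3.1 hold, and let $\{x_n\}$ be generated by Algorithm 3.2. Put $D=\operatorname{dist}(x_1,\Omega)$ and $C=10^6$.*

(i) *For all $p\in\Omega$ and all $m\ge n\ge1$,*

$$\|x_m-p\|\le(1+\varepsilon)\|x_n-p\|.$$

(ii) *Let $1\le m\le n$. If the iterations $n-m+1,\dots,n$ are regular, then*

$$g_n\in(\mathcal A+\mathcal B)y_n,\qquad\|g_n\|\le\frac{CD}{\varepsilon\lambda_nm},\qquad\|x_n-y_n\|\le\tfrac54\lambda_n\|g_n\|.$$

*If $\lambda_1\le1/(7L)$, this holds for every $n$, with $m=n$ and $\lambda_n=\lambda_1$.*

(iii) *For any $\lambda_1>0$ and $\eta>0$, there is a regular iteration $n$ with $\|g_n\|\le\eta$ and*

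$$n\le1+N_0+\frac{2CD}{\varepsilon\eta}\max\Big\{\frac1{\lambda_1},14L\Big\}.$$

(iv) *The sequence $\{x_n\}$ converges strongly to a point of $\Omega$.*

*Proof.* The proof consists of four claims.

**Claim 1.** *For all $p\in\Omega$ and $m\ge n$,*

$$\|x_m-p\|^2+(\ell_m-\ell_n)^2+\frac12\sum_{j=n}^{m-1}\|r_j\|^2\le(1+\varepsilon)^2\|x_n-p\|^2.\tag{4.17}$$

Obtain $\zeta_n$ from $z_n$ by adding $p-x_n$ to every node. For $j\ge n$, put $\zeta_{j+1}=S\zeta_j$ if $j+1$ is a power of two, and $\zeta_{j+1}=\zeta_j$ otherwise. Then $\zeta_j\in K_{M_j}$ has head $p$ and length $\ell_n$.

Put $V_j=\|z_j-\zeta_j\|^2$, so that $V_n=(1+\varepsilon)\|x_n-p\|^2$. By Lemmas 2.1 and 4.1(ii),

$$\|z_j^+-\zeta_j\|^2\le\|\hat z_j-\zeta_j\|^2\le V_j-\tfrac12\|r_j\|^2 .$$

Lemma 2.3(i) now gives $V_{j+1}+\frac12\|r_j\|^2\le\gamma_jV_j$, where $\gamma_j=1+\varepsilon/(4M_j)$ if a subdivision occurs and $\gamma_j=1$ otherwise. There is one subdivision for each power of two, so $\prod_j\gamma_j\le\exp(\varepsilon/2)\le1+\varepsilon$. This proves (4.17), and hence (i).

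If $D=0$, then (4.17) shows that $x_n=x_1$ and $r_n=0$ for all $n$, and the theorem follows. Assume from now on that $D>0$, and put $\Lambda=2D$. Take $n=1$ and $p=P_\Omega x_1$ in (4.17). Together with (4.15), this gives

$$\ell_j\le\Lambda,\qquad\sum_{j=1}^\infty\delta_j\le\Lambda,\qquad\rho_j\le2\Lambda\quad\text{for regular }j.\tag{4.18}$$

**Claim 2.** *Consider $s$ consecutive regular iterations with the same value $M_j=M$, and let $k$ be the last of them. Then*

$$\rho_k\le\max\Big\{\frac{900\Lambda}M,\ \frac{5500\Lambda}{\varepsilon s}\Big\}.\tag{4.19}$$

Suppose that $\rho_k>900\Lambda/M$. By (4.16), $\rho_j$ is nonincreasing on this block. Hence $v_j\ge\rho_k/\sqrt5>400\Lambda/M$ throughout the block. By Lemma 4.2(iii) and (4.15), each of the last $s-1$ indices $j$ satisfies at least one of the inequalities

$$\delta_j\ge\frac{\varepsilon\rho_k}{23},\qquad\qquad2Q_j\ge\frac{\varepsilon\rho_j^3}{1800\Lambda}.$$

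By (4.18), the first inequality holds for at most $23\Lambda/(\varepsilon\rho_k)$ indices.

If the second holds, put $\tau=\varepsilon\rho_j/(1800\Lambda)\le1/900$. Then (4.16) gives $\rho_{j-1}\ge\rho_j\sqrt{1+\tau}$, and so

$$\frac1{\rho_j}-\frac1{\rho_{j-1}}\ge\frac{1-(1+\tau)^{-1/2}}{\rho_j}\ge\frac{\tau}{3\rho_j}=\frac{\varepsilon}{5400\Lambda}.$$

Since $1/\rho_j$ is positive, nondecreasing and at most $1/\rho_k$, this happens for at most $5400\Lambda/(\varepsilon\rho_k)$ indices.

Finally, $1\le2\Lambda/(\varepsilon\rho_k)$ by (4.18). Thus $s\le5425\Lambda/(\varepsilon\rho_k)$, which proves (4.19).

**Claim 3.** *Assertions* (ii) *and* (iii) *hold.*

Exactly $M$ iterations have $M_j=M$. Hence $s\le M$ in Claim 2, and the maximum in (4.19) equals its second entry.

At least $m/2$ of the indices $n-m+1,\dots,n$ exceed $n/2$. For these indices, $M_j$ equals $M_n$ or $M_n/2$. They therefore contain a block as in Claim 2, with $s\ge m/4$, that ends at $k=n$ or at $k=M_n-1$. In both cases, Lemma 4.3 gives $\rho_n\le7\rho_k$. Consequently,

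$$\|r_n\|\le2\rho_n\le\frac{14\cdot5500\cdot4\,\Lambda}{\varepsilon m}\le\frac{CD}{\varepsilon m}.$$

The other statements in (ii) follow from (4.1) and (3.2).

By (ii), a run of consecutive regular iterations with step size $\lambda$, in which all residuals exceed $\eta$, has length at most $CD/(\varepsilon\lambda\eta)$. Runs separated by null iterations have different step sizes of the form $2^{-i}\lambda_1\ge\lambda_*$. The reciprocals of these step sizes add up to at most $2/\lambda_*$. Since there are at most $N_0$ null iterations, (iii) follows.

**Claim 4.** *Assertion* (iv) *holds.*

Let $f_n\colon[0,1]\to\mathcal H$ be the piecewise affine curve whose value at $i/M_n$ is the $i$-th node of $z_n$. These curves are $\Lambda$-Lipschitz and uniformly bounded, and $f_n(0)=x_n$. Subdivision does not change the curve of a chain.

Fix $\eta\in(0,1)$. Choose a Lipschitz function $\varphi\ge0$, supported in $[0,\eta]$, with $\varphi(0)=0$ and $\int_0^1\varphi=1$. Put

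$$I_M(f)=\frac1M\sum_{i=1}^M\varphi(i/M)f(i/M),\qquad\xi_n=I_{M_n}(f_n).$$

The functions $\varphi f_n$ have a common Lipschitz constant $c$. Hence $\|I_M(f_n)-\int_0^1\varphi f_n\|\le c/M$ for all $M$ and $n$. In particular,

$$\|\xi_n-x_n\|\le\Lambda\eta+c/M_n.\tag{4.20}$$

By Lemma 4.2(ii),

$$\|I_{M_n}(f_{n+1})-I_{M_n}(f_n)\|\le\operatorname{Lip}(\varphi)\,\delta_n/\varepsilon .$$

Passing from $I_M(f_{n+1})$ to $I_{2M}(f_{n+1})$ changes the value by at most $2c/M$, and this happens once for each power of two. Thus

$$\sum_{n=1}^\infty\|\xi_{n+1}-\xi_n\|\le\operatorname{Lip}(\varphi)\Lambda/\varepsilon+4c<\infty .$$

So $\{\xi_n\}$ converges, and (4.20) gives $\limsup_{m,n\to\infty}\|x_m-x_n\|\le2\Lambda\eta$. Since $\eta$ is arbitrary, $\{x_n\}$ converges strongly to some $x^*$.

All sufficiently late iterations are regular. By (ii), $g_n\to0$ and $y_n\to x^*$. Lemma 2.2 now shows that $x^*\in\Omega$. □

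## 5. Applications

### 5.1. Application to fixed point problems

Let $T\colon\mathcal H\to\mathcal H$ be nonexpansive with $\operatorname{Fix}T\ne\emptyset$, and put $U=(I+T)/2$. Then $U=(I+\mathcal B)^{-1}$ for a maximal monotone operator $\mathcal B$ whose zeros are the fixed points of $T$ [1]. Take $\mathcal A=0$ and $\lambda_1=1$. The first trial always passes, with $e_n=0$ and $r_n=(x_n-Tx_n)/2$. Theorem 4.4 gives the following result.

**Corollary 5.1.** *In this setting, iteration $n$ of Algorithm 3.2 evaluates $T$ once, at $x_n$. The sequence $\{x_n\}$ converges strongly to a fixed point. For all $m\ge n$ and $p\in\operatorname{Fix}T$,*

$$\|x_m-p\|\le(1+\varepsilon)\|x_n-p\|,\qquad\|x_n-Tx_n\|\le\frac{2C\operatorname{dist}(x_1,\operatorname{Fix}T)}{\varepsilon n}.\tag{5.1}$$

The iteration counter is used only to schedule the subdivisions. A continuous chain removes this dependence. Let $\mathcal Z=\mathcal H\times L^2([0,1];\mathcal H)\times\mathbb R$, with

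$$\|(x,f,\ell)\|^2=\|x\|^2+\varepsilon\|f\|_{L^2}^2+\ell^2 .$$

Let $K$ consist of the triples for which $f$ has an $\ell$-Lipschitz representative with $f(0)=x$. This is a convex cone. It is closed because, for equi-Lipschitz functions, convergence in $L^2$ implies uniform convergence. Define

$$\Phi(x,f,\ell)=P_K(Ux,f,\ell).$$

The mapping $\Phi$ is a composition of two firmly nonexpansive mappings.

**Theorem 5.2.** *Let $T$ be nonexpansive with $\operatorname{Fix}T\ne\emptyset$, and let $\varepsilon\in(0,1]$. Choose $x_1\in\mathcal H$, put $f_1\equiv x_1$ and $\ell_1=0$, and iterate*

$$(x_{n+1},f_{n+1},\ell_{n+1})=\Phi(x_n,f_n,\ell_n).$$

*Then (5.1) holds, and $\{x_n\}$ converges strongly to a fixed point of $T$.*

*Proof.* Embed $\mathcal Z_M$ isometrically in $\mathcal Z$ by taking $x=a_0$ and $f=a_i$ on $((i-1)/M,i/M]$. By interpolation, each $z\in K_M$ lies within $\|z\|/M$ of $K$. By sampling, each $z\in K$ lies within $\|z\|/M$ of $K_M$.

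Let $\zeta\in\mathcal Z$. Projections onto cones do not increase the norm. Therefore $\operatorname{dist}(\zeta,K_M)\le\operatorname{dist}(\zeta,K)+\|\zeta\|/M$, and there is $\pi_M\in K$ within $\|\zeta\|/M$ of $P_{K_M}\zeta$. The points $\pi_M$ form a minimizing sequence for $\operatorname{dist}(\zeta,K)$, so they converge to $P_K\zeta$. Hence $P_{K_M}\zeta\to P_K\zeta$.

Now run Algorithm 3.2 with a fixed $M$ and no subdivisions, starting from $(x_1,\dots,x_1;0)$. By induction and nonexpansiveness, its $n$-th state converges to $(x_n,f_n,\ell_n)$ as $M\to\infty$. The proofs of Claims 1 and 2 apply unchanged to this variant. Letting $M\to\infty$ in (4.17), and in (4.19) with $k=s=n$, and using (4.15), we obtain (5.1) and $\ell_n\le\Lambda:=2\operatorname{dist}(x_1,\operatorname{Fix}T)$.

Take $\eta$ and $\varphi$ as in Claim 4. Passing to the limit in Lemma 4.2(ii) gives

$$\Big\|\int_0^1\varphi\,(f_{n+1}-f_n)\Big\|\le\operatorname{Lip}(\varphi)\,\frac{\ell_{n+1}-\ell_n}{\varepsilon}.$$

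So $\int_0^1\varphi f_n$ converges, and it lies within $\Lambda\eta$ of $x_n$. As before, $\{x_n\}$ is a Cauchy sequence. By (5.1), its limit is a fixed point. □

### 5.2. Application to problems with an error bound

Let $p_0=P_\Omega x_1$. Suppose that, for some possibly unknown $\kappa>0$,

$$\operatorname{dist}(y,\Omega)\le\kappa\|g\|\quad\text{whenever }g\in(\mathcal A+\mathcal B)y\text{ and }\|y-p_0\|\le2D.\tag{5.2}$$

Restarting is a standard way to turn the order $1/n$ into fast linear convergence [4, 17]. The point of part (ii) below is that the factors $1+\varepsilon$ do not accumulate over the restarts.

**Corollary 5.3.** *Let Assumptions 3.1 and (5.2) hold, let $\lambda_1\le1/(7L)$, and put $\chi=\kappa/\lambda_1+5/4$.*

(i) *The iterates of Algorithm 3.2 converge R-linearly.*

(ii) *Restart Algorithm 3.2 from $x_{n+1}$ as soon as $\|r_n\|\le\|r_1\|/6$, with indices counted within the current run. Then each run has at most $\lceil6C\chi/\varepsilon\rceil$ iterations. After $k$ runs, the distance to $\Omega$ is at most $2^{1-k}\chi D$. The concatenated sequence of all iterates satisfies Theorem 4.4(i).*

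*Proof.* Let $p\in\Omega$. By Lemmas 4.1(ii) and 2.3(ii), all nodes generated in a run stay in the closed ball with centre $p$ that has the starting point of the run on its boundary. In particular, $\|x_n-p_0\|\le D$ throughout. Lemma 4.1(ii) then gives $\|r_n\|\le\sqrt2D$ and

$$\|y_n-p_0\|\le\|\hat x_n-p_0\|+\|e_n\|\le2D.$$

Hence (5.2) applies, and $\operatorname{dist}(x_n,\Omega)\le\chi\|r_n\|$.

(i) Put $R_n=\sum_{j\ge n}\|r_j\|^2$. By (4.17) with $p=P_\Omega x_n$, we have $R_n\le8\chi^2(R_n-R_{n+1})$. Thus $R_n$ decreases geometrically. Since $\|x_{n+1}-x_n\|\le\sqrt{R_n}$, the assertion follows.

(ii) Within a run, Theorem 4.4(ii) gives $\|r_n\|\le C\chi\|r_1\|/(\varepsilon n)$. This bounds the length of the run. The first estimate of Lemma 4.3 uses only (4.2) and $4\|e_j\|\le\|r_j\|$, together with Lemma 4.2(i), so it remains valid across a restart. Hence the first residual of each run is at most half that of the preceding run. This gives the bound on the distance to $\Omega$.

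Finally, from any iterate to the end of its run, the distance to $p$ grows by a factor of at most $1+\varepsilon$. By the ball property above, no later iterate is farther from $p$ than the end point of that run. □

## 6. Examples

The following exact computations justify the comparisons made in Section 1.

**Example 6.1** (Alternated inertia does not improve the order). Let $N\ge2$, and let $T$ be the rotation of $\mathbb R^2$ through the angle $2\psi$, where $\psi\in(0,\pi/2)$ and $\sin^2\psi=1/N$. Put $U=(I+T)/2$. Two steps with alternated inertia apply the mapping $U((1+\alpha)U-\alpha I)$.

Each factor has the form $(1-t)I+tT$ with $t$ real, so it multiplies norms by at least $\cos\psi$. Whatever inertial parameters are used,

$$\|x_N-Tx_N\|\ge2\sin\psi\,\cos^{N-1}\!\psi\,\|x_1\|\ge\frac{\|x_1\|}{\sqrt N}.$$

**Example 6.2** (The pull towards the origin destroys monotonicity). In [16, Algorithm 3.3], take $\mathcal A=\mathcal B=0$ and $x_0=x_1=p\ne0$. In the notation of that paper, $x_2=(1-\beta_1)p\ne p$. Since $p$ is a solution, even the subsequence of even iterates fails the inequality of Theorem 4.4(i), for every constant in place of $1+\varepsilon$.

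**Example 6.3** (Anchoring can leave a solution). Let $T=-\theta I$ on $\mathbb R$, with $0<\theta<1$. The optimal Halpern iteration [11] is

$$x_{n+1}=\frac1{n+2}x_0+\frac{n+1}{n+2}Tx_n.$$

From $x_0=1$ it gives $x_1=(1-\theta)/2$ and $x_2=(1-\theta+\theta^2)/3$. The only fixed point is $0$, and $|x_2|/|x_1|\to\infty$ as $\theta\to1$.

## 7. Conclusion

For solvable monotone inclusions with a Lipschitz continuous single-valued part, the optimal residual order $1/n$ is compatible with Fejér monotonicity up to any prescribed factor $1+\varepsilon>1$ at every iteration. The same method converges strongly and needs neither the Lipschitz constant nor the distance to the solution set.

The result concerns the number of operator evaluations. The memory grows linearly, each iteration solves an auxiliary cone program, and the constant $C$ has not been optimized. No numerical experiments are reported. We do not claim that the factor $1/\varepsilon$ is best possible, or that the limit is the solution of minimum norm.
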